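# Competitive Equilibrium with Chores: Short Proofs for the Algorithm and the Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhury, Garg, McGlaughlin and Mehta separated two models of competitive equilibrium (CE) for $n$ agents with linear disutilities over $m$ divisible chores. On instances that meet their sufficient conditions for existence, CE with equal incomes (CEEI) has a combinatorial approximation scheme, whereas approximate CE in the exchange model is PPAD-hard. We give short proofs of both theorems under the same conditions.

- A minimum-cost flow iteration due to Murhekar finds a $(1-\varepsilon)$-approximate CEEI in $\tilde O(n^2m(n+m)/\varepsilon^2)$ arithmetic operations. We derive this from a one-line inequality and AM–GM. The same argument shows that the iteration reaches an exact CEEI in $\tilde O(n^2m^2/\alpha^2)$ operations when all finite disutilities are powers of $1+\alpha$, for $0<\alpha\le1$.
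- A reduction with a single gadget shows that finding a $(1-1/400)$-approximate CE in the exchange model is PPAD-hard. The original theorem required inverse-polynomial error. Like the original instances, ours use infinite disutilities.

## 1 Introduction

A *competitive equilibrium* (CE) prices a set of items so that the market clears when each agent picks a best bundle for her budget. In the *exchange* model, the budget is the value of the agent's own endowment. In *CE with equal incomes* (CEEI), all budgets are one. We consider divisible items and linear preferences.

**CE with goods.** When agents want the items, both models can be solved exactly by polynomial-time flow algorithms [DPSV08, GV19].

**CE with chores.** When agents must be paid to take the items, even the set of CEEI can be disconnected [BMSY17]. Boodaghians, Chaudhury and Mehta [BCM22] approximated CEEI by continuous optimization. Chaudhury, Garg, McGlaughlin and Mehta [CGMM22a] then proved the two theorems that we revisit. Both assume sufficient conditions for existence, $SC_1$ and $SC_2$, which we recall in Section 2.

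Their first theorem is the following, with the larger bound $\tilde O(n^4m^2/\varepsilon^2)$ in the first item. An instance is *$\alpha$-rounded* if all its finite disutilities are integer powers of $1+\alpha$.

**Theorem 1.** *Let $\varepsilon,\alpha\in(0,1]$. On instances satisfying $SC_2$, in particular those with finite disutilities, one combinatorial algorithm finds*

- *a $(1-\varepsilon)$-approximate CEEI in $\tilde O(n^2m(n+m)/\varepsilon^2)$ arithmetic operations, and*
- *an exact CEEI in $\tilde O(n^2m^2/\alpha^2)$ arithmetic operations, if the instance is $\alpha$-rounded.*

The proof in [CGMM22a] maintains a set of low earners through price changes and two kinds of reallocation, and analyzes the two items separately. The closest later work is by Murhekar [Mur26], who approximates equilibria with earning caps by repeated minimum-cost flows. Our algorithm is his iteration without the caps, and the number of rounds in the first item is also his. He analyzes it as mirror ascent on a max–min program with an entropy term. We give a direct argument that needs no such program. It also proves that the iteration terminates exactly on rounded instances within the stated bound, which to our knowledge is new.

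The second theorem of [CGMM22a] is PPAD-hardness of $(1-1/\mathrm{poly}(n))$-approximate CE in the exchange model. We prove it for a constant error.

**Theorem 2.** *Finding a $(1-1/400)$-approximate CE in the exchange model is PPAD-hard on instances satisfying $SC_1$ and $SC_2$. This holds even if every agent owns a positive amount of every chore and has finite disutility for exactly two chores.*

The original reduction, the only one we know of, amplifies a weak price signal through $\Theta(\log n)$ alternating layers of chores. Ours amplifies it within one pair of chores. The simplification does not depend on a stronger starting problem. Applied to the games used in [CGMM22a], the reduction gives their theorem, and applied to games of degree three it gives the constant.

**Organization of the rest of the paper.** Section 2 contains the definitions and the idea of each proof, and Section 3 discusses related work. Theorems 1 and 2 are proved in Sections 4 and 5.

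## 2 Model and Technical Overview

There are $n$ agents and $m$ chores, each in unit supply. Agent $i$ has disutility $d_{ij}\in(0,\infty]$ per unit of chore $j$, and $D_i(x_i)=\sum_j d_{ij}x_{ij}$ for a bundle $x_i$. All finite data are rational. A price vector is a nonzero $p\in\mathbb R^m_{\ge0}$. The *minimum pain per buck* of agent $i$ is $\mathit{MPB}_i(p)=\min_j d_{ij}/p_j$, where division by zero gives $\infty$.

We say that $p$ *supports* an allocation $x\ge0$ if

- $\sum_i x_{ij}=1$ for every chore $j$, and
- $x_{ij}>0$ implies $d_{ij}<\infty$ and $d_{ij}/p_j=\mathit{MPB}_i(p)$.

**Exchange model.** Agent $i$ owns a bundle $w_i\ge0$, with $\sum_i w_{ij}=1$ for every $j$. She must earn enough to pay for it.

**Definition 3** ([BCM22, CGMM22a]). The pair $(x,p)$ is a *$(1-\varepsilon)$-approximate CE* if $p$ supports $x$ and
$$|\langle x_i,p\rangle-\langle w_i,p\rangle|\le\varepsilon\langle w_i,p\rangle\qquad\text{for all } i.$$
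It is *exact* if this holds with $\varepsilon=0$.

By [CGMM22b], an exact CE exists under the following two conditions.

- $SC_1$: The digraph on the agents with an arc $i\to i'$ whenever some chore $j$ has $w_{ij}>0$ and $d_{i'j}<\infty$ is strongly connected.
- $SC_2$: The bipartite graph of pairs $(i,j)$ with $d_{ij}<\infty$ is a disjoint union of bicliques, each with both sides nonempty.

**CEEI model.** Here $\langle w_i,p\rangle$ is replaced by $1$ in Definition 3, and only $SC_2$ is needed.

As in [CGMM22a], running times count arithmetic operations and comparisons. Let $R$ be the ratio of the largest finite disutility to the smallest. The notation $\tilde O$ hides factors polylogarithmic in $n$, $m$, $R$ and, for rounded instances, $1/\alpha$.

### 2.1 Combinatorial Algorithm for the CEEI Model

Given prices $p$ that sum to $n$, a minimum-cost flow yields an allocation $x$ and new prices $q$ with the same sum. Everyone earns exactly one at the old prices, and the new prices support $x$. Evaluating $D_i(x_i)$ at both price vectors gives
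$$\mathit{MPB}_i(p)\le \mathit{MPB}_i(q)\,\langle x_i,q\rangle .$$
The earnings $\langle x_i,q\rangle$ have mean one. By AM–GM, the product of the $\mathit{MPB}_i$ therefore grows noticeably unless all earnings are close to one. This product has a bounded range.

### 2.2 PPAD-Hardness for the Exchange Model

Consider two chores with prices $s$ and $1-s$. Let $F(s)$ be the money needed by the agents who strictly prefer the first. An exact equilibrium requires $F(s)\le s$.

Higher pay attracts agents, so $F$ is nondecreasing. Using agents with equally spaced indifference points, we make $F$ a fine staircase that follows the diagonal on $(1/3,2/3]$. A small transfer of endowment from the last agent to the first lifts the whole staircase above the diagonal, and this forces $s=1/3$. The opposite transfer forces $s=2/3$. We let the value of the transfer be proportional to a player's payoff difference, so that the prices encode her best response.

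## 3 Further Related Work

Logarithmic costs on money flows go back to Shmyrev [Shm09]. Our potential is the objective of the dual Eisenberg–Gale program of Chaudhury, Kroer, Mehta and Nan [CKMN24], who increase it by solving a sequence of linear programs. Measuring progress by a product over the agents is also the method of [BCM22, CGMM22a]. Other iterative algorithms appear in [CJS24, CKMN26]. With arbitrary fixed earning requirements, computing an exact CE is CLS-complete [KMN26, LMT+26].

Encoding a mixed strategy in two prices, with their sum and ratio kept under control, is standard [CDDT09, CPY17, CGMM22a]. Each amplifying layer of [CGMM22a] has three agents per pair of chores, and our gadget can be seen as a refinement of one layer. It exploits the fact that markets with two chores can have many equilibria [BMSY19]. Agents indexed by a fine grid of thresholds also occur in Shah's hardness proof for fair and efficient allocation of indivisible chores [Sha26].

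## 4 Combinatorial Algorithm

Under $SC_2$ the bicliques are independent markets, so we may assume that all disutilities are finite. Dividing by the smallest one gives $1\le d_{ij}\le R$, and keeps a rounded instance rounded. Call prices *normalized* if they are positive and sum to $n$.

### 4.1 Allocation and Price Update

We use two classical running times. The second is needed only for rounded instances with $n>m$.

**Fact 4.** *Consider uncapacitated minimum-cost flow on a complete bipartite graph with $n$ sources and $m$ sinks, where total supply equals total demand.*

1. [Orl93] *An optimal flow can be found by a sequence of shortest-path computations in $\tilde O(nm(n+m))$ operations. Costs are only added, subtracted and compared.*
2. [AOST94] *If $m\le n$ and the costs are integers in $[0,C]$, with $C\ge2$, then $O(nm^2\log(nC))$ operations suffice.*

The next lemma is the usual optimality condition for such flows, stated in terms of prices.

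**Lemma 5.** *There is a procedure $\mathrm{Update}(p)$ that, given normalized prices $p$, returns an allocation $x$ and normalized prices $q$ such that*

- *(a) $\langle x_i,p\rangle=1$ for every agent $i$;*
- *(b) $q$ supports $x$;*
- *(c) up to a common factor, each $q_j$ is a product of at most $n+m$ disutilities and reciprocals of disutilities.*

*It takes $\tilde O(nm(n+m))$ operations in general, and $\tilde O(nm^2)$ on $\alpha$-rounded instances.*

*Proof.* Let $f\ge0$ minimize $\sum_{i,j}f_{ij}\ln d_{ij}$ subject to $\sum_j f_{ij}=1$ for all $i$ and $\sum_i f_{ij}=p_j$ for all $j$. Then $x_{ij}=f_{ij}/p_j$ allocates every chore fully and satisfies (a).

The residual graph has an arc $i\to j$ of length $\ln d_{ij}$ for every agent $i$ and chore $j$, and an arc $j\to i$ of length $-\ln d_{ij}$ when $f_{ij}>0$. Since $f$ is optimal, there is no negative cycle. Let $h(v)$ be the least length of a path, possibly empty, that ends at vertex $v$. Then
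$$h(j)\le h(i)+\ln d_{ij},\qquad\text{with equality if } f_{ij}>0 .$$
Put $q_j=c\exp(h(j))$, with $c$ chosen to normalize $q$. Then $d_{ij}/q_j\ge\exp(-h(i))/c$, with equality if $x_{ij}>0$. This proves (b). Property (c) holds because $h(j)$ is the length of a simple path.

We compute $f$ by Fact 4(1), and $h$ by Bellman–Ford in $O(nm\min\{n,m\})$ operations. No logarithms are evaluated: we store the exponential of each length, and multiply or divide in place of adding or subtracting. The total is $\tilde O(nm(n+m))$, which is $\tilde O(nm^2)$ if $n\le m$. On a rounded instance with $n>m$, we compute $f$ by Fact 4(2) with the integer costs $\log_{1+\alpha}d_{ij}$. ∎

### 4.2 Main Algorithm

**Algorithm 1** (with tolerance $\varepsilon\ge0$).

1. Set $p_j\leftarrow n/m$ for all $j$.
2. Set $(x,q)\leftarrow\mathrm{Update}(p)$, and $e_i\leftarrow\langle x_i,q\rangle$ for all $i$.
3. If $|e_i-1|\le\varepsilon$ for all $i$, return $(x,q)$. Otherwise set $p\leftarrow q$ and go to step 2.

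By Lemma 5(b), the output is a $(1-\varepsilon)$-approximate CEEI. By Lemma 5(c), the prices have polynomial bit length regardless of the number of rounds.

For normalized prices define
$$\Phi(p)=\sum_i\ln \mathit{MPB}_i(p).$$
The largest price lies in $[n/m,\,n]$, so $1/n\le \mathit{MPB}_i(p)\le mR/n$. Hence
$$\Phi\text{ takes its values in an interval of length } n\ln(mR).\tag{1}$$
In a given round, write $\rho_i=\mathit{MPB}_i(p)/\mathit{MPB}_i(q)$.

**Lemma 6.** *Let $0<\eta\le1$. If some $e_i$ or some $\rho_i$ differs from $1$ by at least $\eta$, then $\Phi(q)\ge\Phi(p)+\eta^2/4$.*

*Proof.* By Lemma 5(a), the definition of $\mathit{MPB}_i(p)$, and Lemma 5(b),
$$\mathit{MPB}_i(p)=\mathit{MPB}_i(p)\,\langle x_i,p\rangle\le D_i(x_i)=\mathit{MPB}_i(q)\,e_i .$$
So $0<\rho_i\le e_i$. Also $\sum_i e_i=\sum_j q_j=n$. Thus either choice of $z\in\{e,\rho\}$ has $z\ge\rho$ and $\sum_i z_i\le n$. With $\varphi(t)=t-1-\ln t$, this gives
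$$\Phi(q)-\Phi(p)=-\sum_i\ln\rho_i\ \ge\ -\sum_i\ln z_i\ \ge\ \sum_i\varphi(z_i).$$
We have $\varphi(1)=0$. The derivative $\varphi'(t)=(t-1)/t$ has the sign of $t-1$, and absolute value at least $|t-1|/2$ on $(0,2]$. So $\varphi\ge0$ everywhere, and $\varphi(t)\ge\eta^2/4$ when $|t-1|\ge\eta$. ∎

*Proof of Theorem 1, first item.* In every round but the last, some $|e_i-1|$ exceeds $\varepsilon$. By Lemma 6 and (1), there are at most $1+4n\ln(mR)/\varepsilon^2$ rounds. Each takes $\tilde O(nm(n+m))$ operations. ∎

### 4.3 Exact CEEI for Rounded Disutilities

*Proof of Theorem 1, second item.* Run Algorithm 1 with $\varepsilon=0$. Consider a round, other than the first, in which it does not stop. Then $q\ne p$, by Lemma 5(a).

Both $p$ and $q$ are outputs of Update, so each supports an allocation. At either price vector, every chore therefore attains the minimum pain per buck of some agent. That is,
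$$p_j=\min_i\frac{d_{ij}}{\mathit{MPB}_i(p)}\qquad\text{and}\qquad q_j=\min_i\frac{d_{ij}}{\mathit{MPB}_i(q)} .$$
If all $\rho_i$ were equal, $q$ would be proportional to $p$, and hence equal to $p$. So two of the $\rho_i$ differ.

By Lemma 5(c), applied to both $p$ and $q$, every ratio $\rho_i/\rho_{i'}$ is an integer power of $1+\alpha$. Since $\alpha\le1$, we obtain
$$\frac{\max_i\rho_i}{\min_i\rho_i}\ \ge\ 1+\alpha\ \ge\ \frac{1+\alpha/3}{1-\alpha/3}.$$
Thus some $|\rho_i-1|$ is at least $\alpha/3$. By Lemma 6 and (1), there are at most $2+36\,n\ln(mR)/\alpha^2$ rounds. Each takes $\tilde O(nm^2)$ operations. ∎

The analysis in [CGMM22a] likewise takes $\alpha$ to be at most one. For $\alpha>1$, our argument gives the same bound as for $\alpha=1$.

## 5 PPAD-Hardness for the Exchange Model

We reduce from two-strategy polymatrix games, which we describe by their payoff differences.

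**Problem 7 (Polymatrix Game).**

**Given:** A number $\delta\in(0,1]$ and an undirected graph on $\ell$ players, with loops allowed, in which every player has at most $\Delta\ge1$ neighbors. Player $v$ has strategies $v^0$ and $v^1$. For every player $v$ and each of the $2\ell$ strategies $t$, there is a rational $a_v(t)\in[-1,1]$, which is zero unless $t$ belongs to a neighbor of $v$. At a mixed profile $y$, the advantage of $v^1$ over $v^0$ is
$$g_v(y)=\sum_t a_v(t)\,y(t).$$

**Find:** A vector $y\ge0$ such that, for every $v$, we have $y(v^0)+y(v^1)=1$ and
$$y(v^0)>0\ \Rightarrow\ g_v(y)\le\delta,\qquad\qquad y(v^1)>0\ \Rightarrow\ g_v(y)\ge-\delta .$$

A solution is a $\delta$-well-supported Nash equilibrium.

**Fact 8.** *Problem 7 is PPAD-hard*

1. *for $\Delta=\ell$ and $\delta=1/\ell$* [CPY17], *and*
2. *for $\Delta=3$ and every fixed $\delta<1/3$* [DFHM24].

The first case contains the problem used in [CGMM22a]: for its matrix $\mathbf M$, take $a_v(t)=\mathbf M_{t,2v}-\mathbf M_{t,2v-1}$. In [DFHM24], each player's total payoff is normalized to $[0,1]$. Then $g_v=b+\sum_u c_u\,(y(u^1)-y(u^0))$ with $|b|+\sum_u|c_u|\le1$. Writing $b=b\,(y(u^0)+y(u^1))$ for one neighbor $u$ gives the form above.

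Fix an instance of Problem 7, and put
$$\varepsilon=\frac{\delta}{40\Delta}\le\frac1{40},\qquad N=\lceil 1/\varepsilon\rceil .$$

### 5.1 Agent and Chore Sets

The chores are the $2\ell$ strategies. We write $\bar t$ for the other strategy of the player to whom $t$ belongs. Each player $v$ has a *team* of agents $(v,k)$, for $k=N,N+1,\dots,2N$.

**Disutilities.** Agent $(v,k)$ has disutility $k$ for $v^0$, disutility $3N-k$ for $v^1$, and disutility $\infty$ for every other chore.

**Endowments.** For $u\ne v$, let $Q_{vu}=1/\Delta$ if $u$ and $v$ are adjacent, and $Q_{vu}=0$ otherwise. Choose the diagonal so that each row sums to one. Then $Q$ is nonnegative and symmetric, and $Q_{vu}\ge1/\Delta$ for every neighbor $u$ of $v$, including $v$ itself if it has a loop.

Team $v$ owns the basket $B_v$ given by
$$B_v(u^0)=B_v(u^1)=\frac1{2\ell}+\frac{Q_{vu}}2\qquad\text{for every player }u .$$
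The baskets add up to one unit of each chore. Define a signed bundle $z_v$, the *transfer*, by
$$z_v(t)=\frac{2a_v(t)-a_v(\bar t)}{18\Delta}.$$
The team divides its basket as follows:
$$w_{(v,k)}=\begin{cases}\dfrac{N+1/2}{3N}\,B_v+z_v & k=N,\\[2mm] \dfrac1{3N}\,B_v & N<k<2N,\\[2mm] \dfrac{N+1/2}{3N}\,B_v-z_v & k=2N.\end{cases}$$
These bundles sum to $B_v$.

**The sufficient conditions.** If $z_v(t)\ne0$, then $t$ belongs to a neighbor of $v$, so $|z_v(t)|\le1/(6\Delta)<B_v(t)/3$. Every agent therefore owns a positive amount of every chore, which gives $SC_1$. Each team forms a biclique with its two chores, which gives $SC_2$.

### 5.2 Properties of an Approximate CE

Let $(x,p)$ be a $(1-\varepsilon)$-approximate CE, scaled so that the prices sum to $\ell$. Write
$$\pi_v=p(v^0)+p(v^1),\qquad W_v=\langle B_v,p\rangle=\frac12+\frac12\sum_uQ_{vu}\pi_u .$$
Team $v$ does all of $v^0$ and $v^1$ and nothing else, so it earns $\pi_v$. Summing the earning conditions over the team gives
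$$|\pi_v-W_v|\le\varepsilon W_v.\tag{2}$$

**Lemma 9 (Price equality).** *All $\pi_v$ and $W_v$ lie within $3\varepsilon$ of $1$.*

*Proof.* Let $\theta=\max_v|\pi_v-1|$. The rows of $Q$ sum to one, so $|W_v-1|\le\theta/2$. By (2), $\theta\le\theta/2+\varepsilon(1+\theta/2)$. Hence $\theta\le2\varepsilon/(1-\varepsilon)\le3\varepsilon$. ∎

**Price regulation.** Since $\pi_v>0$, comparing the two pain-per-buck ratios of agent $(v,k)$ shows that
$$(v,k)\text{ works on }v^0\text{ only if }\ p(v^0)\ge\frac{k}{3N}\pi_v,\quad\text{and on }v^1\text{ only if }\ p(v^0)\le\frac{k}{3N}\pi_v.\tag{3}$$
Both chores are allocated, so both prices lie in $[\pi_v/3,\,2\pi_v/3]$. Consequently
$$y(t)=\frac{2p(t)-p(\bar t)}{\pi_v}=\frac{3p(t)}{\pi_v}-1,\qquad t\in\{v^0,v^1\},$$
satisfies $y\ge0$ and $y(v^0)+y(v^1)=1$.

**Lemma 10 (Amplification).** *If $y(v^0)>0$, then $\langle z_v,p\rangle\le2\varepsilon$. If $y(v^1)>0$, then $\langle z_v,p\rangle\ge-2\varepsilon$.*

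*Proof.* Suppose that $y(v^0)>0$. Then $p(v^0)>\pi_v/3$, so some $k\in\{N,\dots,2N-1\}$ satisfies
$$\frac{k}{3N}\pi_v<p(v^0)\le\frac{k+1}{3N}\pi_v .$$
By (3), the agents $(v,N),\dots,(v,k)$ work only on $v^0$. Together they earn at most $p(v^0)$.

Their endowments are worth $\frac{k+1/2}{3N}W_v+\langle z_v,p\rangle$ in total. This is at most $W_v$, because they own only part of $B_v$. Their earnings therefore fall short of it by at most $\varepsilon W_v$. Using (2) and $k+1\le2N$, we get
$$\frac{k+1/2}{3N}W_v+\langle z_v,p\rangle-\varepsilon W_v\ \le\ p(v^0)\ \le\ \frac{k+1}{3N}W_v+\frac23\,\varepsilon W_v .$$
The terms in $k$ cancel. Since $1/N\le\varepsilon$ and $W_v\le1+3\varepsilon\le43/40$,
$$\langle z_v,p\rangle\le\Big(\frac1{6N}+\frac53\,\varepsilon\Big)W_v\le\frac{11}6\,\varepsilon W_v\le2\varepsilon .$$
The second statement follows by exchanging $v^0$ with $v^1$, $k$ with $3N-k$, and $z_v$ with $-z_v$. ∎

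**Lemma 11.** *The vector $y$ solves the given instance of Problem 7.*

*Proof.* Regrouping the terms of each pair of chores gives
$$18\Delta\,\langle z_v,p\rangle=\sum_t a_v(t)\big(2p(t)-p(\bar t)\big)=\sum_u\pi_u\big[a_v(u^0)\,y(u^0)+a_v(u^1)\,y(u^1)\big].$$
The square brackets sum to $g_v(y)$. Each lies in $[-1,1]$, and at most $\Delta$ of them are nonzero. By Lemma 9,
$$\big|g_v(y)-18\Delta\,\langle z_v,p\rangle\big|\le3\Delta\varepsilon .$$
If $y(v^0)>0$, Lemma 10 now gives $g_v(y)\le39\Delta\varepsilon<\delta$. If $y(v^1)>0$, it gives $g_v(y)\ge-39\Delta\varepsilon>-\delta$. ∎

*Proof of Theorem 2.* The market has $n=\ell(N+1)$ agents and all the structural properties in the theorem. It is built in time polynomial in the size of the game and in $\Delta/\delta$. By Lemma 11, any $(1-\varepsilon)$-approximate CE yields a solution of the game in polynomial time.

With Fact 8(1), we have $\varepsilon=1/(40\ell^2)>1/n$. So finding a $(1-1/n)$-approximate CE is PPAD-hard, which proves the theorem of [CGMM22a] from its own starting problem. With Fact 8(2) and $\delta=3/10$, we have $\varepsilon=1/400$. ∎
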